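# A Second-Moment Proof of Rating Convergence Under Herding Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of an online rating system tend to imitate the ratings on display, so early errors feed into later ratings. Xie, Zhong, Lian, Wang and Chen showed that a weighted histogram of such ratings still converges almost surely to the true distribution of opinions. Their proof appeals to stochastic approximation theory. We prove their theorem, for every norm and every weight sequence it covers, in three short steps: a sum of variances, a triangle inequality, and a comparison of the limiting error with itself. The proof uses no stochastic approximation theorem, martingale convergence theorem, maximal inequality or summation by parts. Changing only its last step bounds the damage done by infinitely many fake ratings.

## 1 Introduction

Shopping and travel websites summarize each product by a histogram of its ratings. Experiments show that such displays influence later users [1, 2], a phenomenon known as herding. The ratings are then dependent and biased, and the histogram may fail to reveal what users really think.

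The main theorem of Xie et al. [3, Theorem 1] gives conditions under which the histogram does converge to the truth. Their proof rewrites the histogram as a noisy fixed-point iteration, checks a contraction property, and leaves the convergence itself to the general theory. Two examples suggest that much less is needed.

**Example 1 (Inherited error shrinks).** Suppose each user samples from the displayed histogram with probability 0.4, and otherwise reports her own opinion. If the displayed share of five-star ratings is 10 percentage points too high, the chance that the next rating has five stars is only 4 points too high.

**Example 2 (Averages move slowly).** Suppose a product has 10,000 equally weighted ratings. The next 100 ratings cannot move any share by more than one percentage point. To this accuracy, it is enough to inspect the histogram whenever the number of ratings has grown by 1%.

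This raises a question: *do these two observations already prove the theorem?* They do, because the inspection times in Example 2 are so sparse that the variances of the sampling noise at those times have a finite sum. The contributions are as follows.

- We give a complete elementary proof of [3, Theorem 1] under its original hypotheses. It combines the geometric subsequences that Etemadi used for the strong law [4, 5] with a standard limit superior argument for contractions (see [6]).
- We use the same proof to extend [3, Theorem 2] to infinitely many fake ratings, and to herding that is bounded away from full strength only on average.
- For completeness, we give a compact derivation of the tail bound [3, Theorem 3], with the same constant.

Section 2 recalls the model, and Section 3 states the results. Section 4 compares the proof with earlier ones, and Section 5 concludes. Appendix A contains the full proofs.

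## 2 Model

We recall the model of [3], first for honest users and then with fake ratings.

### 2.1 Product Ratings

A product receives ratings $R_1,R_2,\ldots$ in $\{1,\ldots,M\}$. A fixed probability vector $\alpha\in\mathbb R^M$, the *ground-truth collective opinion*, gives the distribution of the users' own opinions. Let $e_1,\ldots,e_M$ be the standard basis of $\mathbb R^M$.

The operator fixes weights $w_j\ge0$ and displays the *historical collective opinion*

$$
\beta_n=\frac1{W_n}\sum_{j=1}^n w_j e_{R_j},\qquad W_n=\sum_{j=1}^n w_j. \tag{1}
$$

Here $w_1>0$, as is necessary for $\beta_1$ to be defined. Put $\tilde w_n=w_n/W_n$.

### 2.2 Rating Under Herding Effects

Let $\mathcal H_n$ be the history of the first $n$ ratings. From the histogram and the shortlisted reviews, users form an *initial collective opinion* $\theta_n$. This probability vector may depend on all of $\mathcal H_n$, and $\theta_0=\alpha$.

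Write $p_j=\mathbb E[e_{R_j}\mid\mathcal H_{j-1}]$ for the conditional distribution of the $j$-th rating. An honest rating satisfies

$$
p_j=\gamma_{j-1}\theta_{j-1}+(1-\gamma_{j-1})\alpha, \tag{2}
$$

where the numbers $\gamma_n\in[0,1]$ measure the strength of herding. Fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^M$.

**Assumption 1.** For every $n\ge1$, $\|\theta_n-\alpha\|\le\|\beta_n-\alpha\|$.

**Assumption 2.** The number $\gamma=\sup_{n\ge1}\gamma_n$ is less than $1$.

The first assumption says that reading the reviews does not increase the error. The second says that users keep some independent judgment.

Put $D=\max_m\|e_m-\alpha\|$. By convexity, every probability vector lies within distance $D$ of $\alpha$.

### 2.3 Rating Under Misbehavior

Let $\mathcal I$ be a fixed set of indices at which the ratings are fake. For $j\in\mathcal I$, the distribution $p_j$ is arbitrary and may depend on the history. For $j\notin\mathcal I$, Equation (2) holds. In [3], the set $\mathcal I$ is finite and all fake ratings have the same value. We need neither restriction.

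## 3 Theoretical Analysis and Implications

We state the convergence theorem first, then its extension to fake ratings, and finally the bound on the speed of convergence.

### 3.1 Convergence of Historical Collective Opinion

**Theorem 1 ([3, Theorem 1]).** *Let all ratings be honest, and let Assumptions 1 and 2 hold. If*

$$
\sum_{n=1}^\infty\tilde w_n=\infty,\qquad \sum_{n=1}^\infty\tilde w_n^2<\infty, \tag{3}
$$

*then $\beta_n\to\alpha$ almost surely.*

Theorem 1 covers the plain average and all recency-aware rules $w_n=n^c$ with $c>0$. To prove it, we split the error $\beta_n-\alpha$ into average bias and average noise, and study $L=\limsup_n\|\beta_n-\alpha\|$.

1. Place a checkpoint whenever the total weight has grown by a factor $1/q$, where $0<q<1$. The noise tends to zero along the checkpoints, because its variances there are summable.
2. Between checkpoints, the error grows by at most $(1-q)D$.
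3. The bias is asymptotically at most $\gamma L$.

Hence $L\le\gamma L+(1-q)D$, and letting $q\to1$ gives $L=0$.

Only the third step depends on how users behave. Modifying it gives the next result.

**Theorem 2.** *Let Assumption 1 and Condition (3) hold, and let $\mathcal I$ be finite or infinite. Define*

$$
\rho=\limsup_{n\to\infty}\frac1{W_n}\sum_{j\le n,\ j\in\mathcal I}w_j,
\qquad
\bar\gamma=\limsup_{n\to\infty}\frac1{W_n}\sum_{j\le n,\ j\notin\mathcal I}w_j\gamma_{j-1}.
$$

*If $\bar\gamma<1$, then almost surely*

$$
\limsup_{n\to\infty}\|\beta_n-\alpha\|\le\frac{\rho D}{1-\bar\gamma}.
$$

Theorem 2 shows that fake ratings do not prevent convergence when their share of the weight tends to zero. If $\mathcal I$ is finite and Assumption 2 holds, then $\rho=0$ and $\bar\gamma\le\gamma$, which recovers [3, Theorem 2]. The theorem also permits a positive fraction of pure followers, for whom $\gamma_n=1$.

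For a persistent attack, take equal weights, $\theta_n=\beta_n$ and $\gamma_n=0.4$, and let every hundredth rating be fake. Using the maximum norm, the long-run error of each displayed share is at most $0.01/(1-0.396)<0.017$.

### 3.2 Convergence Speed of Historical Collective Opinion

The quantitative result of [3] concerns the linear model

$$
\theta_n=(1-\eta_n)\beta_n+\eta_n\alpha, \tag{4}
$$

where the numbers $\eta_n\in[0,1]$ measure the accuracy of the review selection. Define

$$
c_\ell=1-\tilde w_\ell(1-\gamma_{\ell-1}+\eta_{\ell-1}\gamma_{\ell-1})\quad(\ell\ge2),
\qquad
v_n=\sum_{j=1}^n\tilde w_j^2\prod_{\ell=j+1}^n c_\ell^2 .
$$

**Theorem 3 ([3, Theorem 3]).** *Let all ratings be honest, and let (4) hold. For all $n\ge1$, $m\in\{1,\ldots,M\}$ and $\epsilon\ge0$,*

$$
\mathbb P\big[|\beta_{n,m}-\alpha_m|>\epsilon\big]\le2\exp(-2\epsilon^2/v_n).
$$

In the notation of [3], we have $\prod_{\ell=j+1}^n c_\ell=\varphi_{n-1}/\varphi_{j-1}$, so $2/v_n$ is exactly their speed metric $\phi_n$. Our derivation is the Hoeffding–Azuma argument [7, 8] applied directly to the error, without first rescaling it into a martingale. We claim no new idea for this part.

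## 4 Related Work

**Herding in ratings.** Salganik et al. [1] and Muchnik et al. [2] demonstrated social influence experimentally. The model and Theorems 1 and 3 are due to Xie et al. [3]. Their proof of Theorem 1 does not state the convergence theorem it invokes. The conditions it checks are those of the pseudo-contraction results of Tsitsiklis [9] and of Bertsekas and Tsitsiklis [10, Chapter 4]. Those results are formulated for weighted maximum norms, and are proved by supermartingale convergence and an induction over shrinking boxes.

**Stochastic approximation.** The simplest earlier route we know for an arbitrary norm is the one followed by Karandikar and Rao [6, Theorems 3 and 5]. It shows that the noise series $\sum_j\tilde w_j(e_{R_j}-p_j)$ converges almost surely, transfers this to the iterates by summation by parts, and closes with $L\le\gamma L$. The table compares that route with ours. It omits their proof that the iterates are bounded, which is unnecessary here.

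| Task | Earlier route | This paper |
|---|---|---|
| Express the error | Unroll a one-step recursion | Use definition (1) |
| Obtain almost sure control | Martingale convergence, which rests on a maximal or upcrossing inequality | One sum of variances |
| Transfer it to every $\beta_n$ | Summation by parts (Kronecker's lemma) | Triangle inequality |
| Remove the feedback | $L\le\gamma L$ | The same |

Our proof exploits two features of the rating model: the weights are deterministic and the ratings are bounded. We do not claim to recover the general theorems of [6, 9, 10].

Other streamlined treatments of almost sure convergence also quote a convergence theorem. Regehr and Ayoub [11] use the Robbins–Monro theorem, and Belomestny et al. [12, Lemma 2] use martingale convergence. Studying the iterates through a weighted average of the noise is an established idea; see Wang, Chong and Kulkarni [13]. Chandak [14] uses it to obtain elementary mean-square and concentration bounds in arbitrary norms, stated for step sizes of order $1/n$.

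**Strong laws.** Proving a strong law along a sparse subsequence and then filling the gaps is a classical method, often attributed to Rajchman. Etemadi used geometric subsequences in [4] and treated weighted sums in [5]. Our Steps 1 and 2 adapt this method, and Step 3 is the closing argument found in [6]. The contribution here is their combination, which removes the convergence theory from the proof of Theorem 1. We know of no earlier proof of that theorem along these lines.

## 5 Conclusion

The convergence of herded ratings follows from three facts: (1) the sampling noise vanishes along geometrically spaced checkpoints; (2) a weighted average barely moves between checkpoints; and (3) herding passes on only a fraction of the existing error. These facts prove the theorem of Xie et al. at full strength, and they also bound the effect of a persistent stream of fake ratings.

## A Technical Proofs

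**Proof of Theorem 1:** Put $d_n=\|\beta_n-\alpha\|$, $d_0=0$ and $L=\limsup_n d_n\le D$. By (3), we have $W_n\ge w_1\sum_{j\le n}\tilde w_j\to\infty$. With $\xi_j=e_{R_j}-p_j$, Equation (1) reads

$$
\beta_n-\alpha=B_n+Z_n,\qquad
B_n=\frac1{W_n}\sum_{j\le n}w_j(p_j-\alpha),\qquad
Z_n=\frac1{W_n}\sum_{j\le n}w_j\xi_j .
$$

*Step 1: the noise at checkpoints.* Since $\mathbb E[\xi_j\mid\mathcal H_{j-1}]=0$, we have $\mathbb E\langle\xi_i,\xi_j\rangle=0$ for $i<j$. Also $\mathbb E\|\xi_j\|_2^2=1-\mathbb E\|p_j\|_2^2\le1$. Hence

$$
\mathbb E\|Z_n\|_2^2\le\frac1{W_n^2}\sum_{j\le n}w_j^2. \tag{5}
$$

Fix $q\in(0,1)$. Let $n_1=1$, and let $n_{k+1}$ be the least $n$ with $W_{n_k}/W_n\le q$. These checkpoints are deterministic and strictly increasing. From each checkpoint to the next, $W_n^{-2}$ is multiplied by at most $q^2$. Exchanging nonnegative sums and summing a geometric series gives

$$
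\mathbb E\sum_k\|Z_{n_k}\|_2^2
\le\sum_j w_j^2\sum_{k:\,n_k\ge j}\frac1{W_{n_k}^2}
\le\frac1{1-q^2}\sum_j\frac{w_j^2}{W_j^2}<\infty .
$$

A random variable with finite mean is finite almost surely. Thus $Z_{n_k}\to0$ almost surely, in the Euclidean norm and hence in every norm on $\mathbb R^M$.

*Step 2: between checkpoints.* Let $n_k\le n<n_{k+1}$, so that $q<W_{n_k}/W_n\le1$. By (1),

$$
\beta_n-\alpha=\frac{W_{n_k}}{W_n}(\beta_{n_k}-\alpha)+\sum_{n_k<j\le n}\frac{w_j}{W_n}(e_{R_j}-\alpha).
$$

The coefficients in the last sum add up to less than $1-q$, so

$$
d_n\le\|B_{n_k}\|+\|Z_{n_k}\|+(1-q)D .
$$

Let $n\to\infty$, and then let $q\to1$ along a fixed sequence. This gives

$$
L\le\limsup_n\|B_n\|\quad\text{almost surely.} \tag{6}
$$

*Step 3: the bias.* Equation (2) and the two assumptions give $\|p_j-\alpha\|\le\gamma d_{j-1}$. Fix a sample path and $\epsilon>0$, and choose $N$ such that $d_{j-1}\le L+\epsilon$ for all $j>N$. For $n\ge N$,

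$$
\|B_n\|\le D\,\frac{W_N}{W_n}+\gamma(L+\epsilon).
$$

Hence $\limsup_n\|B_n\|\le\gamma L$, and (6) gives $L\le\gamma L$ almost surely. Since $L$ is finite and $\gamma<1$, we conclude that $L=0$. ∎

**Remark.** Step 1 uses the noise only through (5), and this bound does not imply the convergence of the noise series on which the earlier route depends. To see this, take $w_j=\exp(j^{1/3})$, so that $\tilde w_j\sim j^{-2/3}/3$ and (3) holds. Put $V_j=\sum_{i\le j}w_i^2$, and replace $\xi_j$ by the constants $u_j=(\sqrt{V_j}-\sqrt{V_{j-1}})/w_j\in[0,1]$. Then (5) holds with equality. However, $V_j\le w_jW_j$ gives $u_j\ge w_j/(2\sqrt{V_j})\ge\sqrt{\tilde w_j}/2$, so $\sum_j\tilde w_ju_j=\infty$.

**Proof of Theorem 2:** Steps 1 and 2 use neither (2) nor the two assumptions, so (6) still holds. Fix a sample path and $\epsilon>0$. Every $j$ satisfies $\|p_j-\alpha\|\le D$, and every sufficiently large $j\notin\mathcal I$ satisfies $\|p_j-\alpha\|\le\gamma_{j-1}(L+\epsilon)$. Since $W_n\to\infty$, finitely many indices contribute nothing to $B_n$ in the limit. Hence

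$$
\limsup_n\|B_n\|\le\rho D+\bar\gamma(L+\epsilon).
$$

Letting $\epsilon\to0$ and using (6) gives $(1-\bar\gamma)L\le\rho D$ almost surely. ∎

**Proof of Theorem 3:** Put $x_n=\beta_{n,m}-\alpha_m$. Equations (1), (2) and (4) give

$$
x_1=\xi_{1,m},\qquad x_n=c_nx_{n-1}+\tilde w_n\xi_{n,m}\quad(n\ge2).
$$

Likewise, $v_1=1$ and $v_n=c_n^2v_{n-1}+\tilde w_n^2$. Here $v_n>0$, because $c_n\ge1-\tilde w_n>0$ for $n\ge2$.

Given $\mathcal H_{n-1}$, the variable $\xi_{n,m}$ is a centered Bernoulli variable with parameter $p=p_{n,m}$. Its logarithmic moment generating function is $\psi(s)=\log(1-p+pe^s)-ps$. We have $\psi(0)=\psi'(0)=0$ and $\psi''(s)=r(1-r)\le1/4$, where $r=pe^s/(1-p+pe^s)$. Thus $\psi(s)\le s^2/8$.

This gives $\mathbb E e^{tx_1}\le e^{t^2v_1/8}$ for all real $t$. For $n\ge2$, conditioning and induction give

$$
\mathbb E e^{tx_n}\le e^{t^2\tilde w_n^2/8}\,\mathbb E e^{tc_nx_{n-1}}\le e^{t^2v_n/8}.
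$$

Markov's inequality with $t=\pm4\epsilon/v_n$ bounds each of the two tails by $\exp(-2\epsilon^2/v_n)$. ∎
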